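\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\bphi}{\bar\phi}
\newcommand{\cls}{\mathcal{C}(\mu,\bar\phi)}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\law}[1]{\mathrm{Law}(#1)}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp contractivity conditions and convergence rates for\\ Markov chains in $\phi$-mixing random environments}
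\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lovas and Truquet showed that, under drift and small set conditions, a Markov chain in a $\phi$-mixing environment is long-term contractive and forgets its state at the rate $\exp(-c\sqrt n)$. They assume that the multiplicative drift coefficient $\ga$ is bounded with mean below one, and that the additive coefficient $K$ has a moment of positive order. We determine how far both conclusions can be improved, keeping the moment assumptions and allowing $\ga$ to be unbounded. First, we give a condition on the tail of $\ga$ and on the mixing rate which is necessary and sufficient for long-term contractivity to be guaranteed. Second, we prove convergence at a rate $\exp(-cI(n))$, where $I$ is an explicit function of the two tails and of the mixing rate. For $\ga$ bounded away from zero, examples with any prescribed marginal law show that the order of $I$ cannot be increased. In particular, the exponent $\sqrt n$ is optimal if no mixing rate is assumed. For bounded $\ga$ and $K$ with a power tail, the optimal exponent is $\sqrt{n\log n}$ under polynomial mixing, and $n^{1/(2-q)}$ under mixing at the rate $\exp(-m^q)$, $0<q\le1$. These three lower bounds are realized by stochastic gradient Langevin dynamics for a Gaussian mixture.
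\end{abstract}

\section{Introduction}

Autoregressions with exogenous covariates and learning algorithms fed by a data stream are examples of Markov chains in random environments (MCREs). On unbounded state spaces they are usually studied through a drift inequality $Q(y)V\le\ga(y)V+K(y)$ and a small set condition, with coefficients that depend on the state $y$ of the environment \cite{GR,LR21,Tr,Lo}. Single steps may be expanding, and quantitative results rest on \emph{long-term contractivity}, that is, on the decay of the expected products of the random coefficients $\ga(Y_t)$.

Such a condition is hard to verify, and it does not follow from $\alpha$-mixing \cite{Lo}. Lovas and Truquet \cite{LT} found two cases in which it holds, after $V$ is replaced by a small power of $V$, as soon as $\sup_t\E\ga(Y_t)<1$ and $K(Y_t)$ has a bounded moment of positive order. Either the environment is $\psi$-mixing, or it is $\phi$-mixing and $\ga$ is bounded \cite[Lemma B.5]{LT}. In the second case they also obtain the coupling rate $\exp(-c\sqrt n)$ \cite[Lemma A.5(3)]{LT}. Can boundedness be traded for a light tail or for fast mixing? Is the exponent $\sqrt n$ real? For the Langevin algorithm, the note after \cite[Theorem 4.4]{LT} attributes the influence of the mixing coefficients on the convergence rate mainly to the method of proof.

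We answer these questions under the same moment assumptions, for arbitrary tails and arbitrary $\phi$-mixing rates. Theorem \ref{thm:contr} characterizes when long-term contractivity is guaranteed. Exponential mixing is not enough for \emph{any} unbounded $\ga$, and if $\ga$ has a power tail then only finite dependence is enough. If $\log\ga$ has tail $\exp(-k^a)$ and the mixing rate is $\exp(-m^q)$, with $a,q\ge1$, the condition is $1/a+1/q\le1$.

Theorems \ref{thm:upper} and \ref{thm:lower} give the worst-case convergence rate up to a constant in the exponent, whether or not long-term contractivity holds. The lower bounds assume that $\ga$ is bounded away from zero, and for mixing rates slower than every power of $1/\log m$ one of them is proved only along a subsequence. Two mechanisms determine the rate. One is a run of consecutive large values of $\ga$. The other is a train of large values of $K$, each arriving before the chain has recovered from the previous one. The second mechanism is present even when $\ga$ is constant. It makes $\sqrt n$ optimal, and it shows that the rate of the Langevin algorithm does depend on the mixing rate of the data.

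The closest later work is \cite{LRT}. It treats $\alpha$-mixing environments and random maps which contract with a deterministic ratio up to a deterministic constant, and obtains the rate $\exp(-cn/(\log n\log\log n))$ under geometric mixing. Constants depending on the environment, which are the source of both mechanisms above, are left open in \cite[Remark 2.14]{LRT}. Exponential rates under a random Doeblin condition are proved in \cite{Ha}. For \emph{bounded} $\phi$-mixing variables, exponential deviation bounds go back to \cite{Sc,BS}. The exponent $aq/(a+q)$ in Section \ref{sec:ar} is that of the Bernstein inequality of \cite{MPR} for unbounded weakly dependent sums, which concerns the range $1/a+1/q>1$. Markov chain examples in a related spirit can be found in \cite{Ad}.

Our upper bounds follow \cite{Tr,LT} in looking for many times at which the environment is favourable. To count them we combine a Vitali-type selection with stopping times, which are used as in the Hoffmann-J{\o}rgensen inequality for $\phi$-mixing sums \cite{Pe}. The environments in the lower bounds superpose infinitely many variants of the success-run process, a classical example of finite dependence (see \cite{Ja} for runs in such sequences).

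Section \ref{sec:main} states the main results. Sections \ref{sec:ar} and \ref{sec:sgld} apply them to an autoregression and to the Langevin algorithm. The upper bounds are proved in Appendix \ref{ap:upper} and the lower bounds in Appendix \ref{ap:lower}.

\bigskip\noindent
{\bf Notations and conventions.} We set $\dtv(\mu_1,\mu_2)=\sup_A|\mu_1(A)-\mu_2(A)|$ and $\inf\emptyset=\infty$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the model and on the starting points, but not on times or levels. We write $f\asymp g$ if $cg\le f\le Cg$ for large arguments. Intervals of times are sets of consecutive integers.

\section{Main results}\label{sec:main}

Let $\X,\Y$ be Polish spaces and let $Q(y,x,\cdot)$ be a probability kernel from $\Y\times\X$ to $\X$. Given the environment $Y=(Y_t)$, the process $(X_t)_{t\ge0}$ is a Markov chain with transition kernel $Q(Y_t)=Q(Y_t,\cdot,\cdot)$ at time $t$. It starts from a deterministic point $x_0$, and we write $X^{x_0}$ when this matters. Put $Q_{s,t}=Q(Y_s)\cdots Q(Y_{t-1})$.

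We suppose that there are measurable maps $V:\X\to[0,\infty)$, $\ga:\Y\to(0,\infty)$ and $K:\Y\to[1,\infty)$ such that
\begin{equation}\label{eq:drift}
Q(y)V\le\ga(y)V+K(y),\qquad y\in\Y.
\end{equation}
We also suppose that for every $R>0$ there are a probability kernel $\kappa_R$ and a measurable map $\beta(R,\cdot):\Y\to[0,1)$ such that
\begin{equation}\label{eq:minor}
Q(y,x,\cdot)\ge(1-\beta(R,y))\,\kappa_R(y,\cdot)\qquad\text{whenever }V(x)\le R.
\end{equation}
Write $\ga_t=\ga(Y_t)$ and $K_t=K(Y_t)$. The mixing coefficients of $Y$, and likewise of any other process, are
\[
\phi^Y(m)=\sup|\P(B\mid A)-\P(B)|,\qquad \alpha^Y(m)=\sup|\P(A\cap B)-\P(A)\P(B)|.
\]
The suprema run over all $j$, all $A\in\F_{\le j}:=\sigma(Y_t,t\le j)$ with $\P(A)>0$, and all $B\in\F_{\ge j+m}:=\sigma(Y_t,t\ge j+m)$. Throughout, $(\bphi(m))_{m\ge1}$ is a non-increasing sequence in $[0,1]$ which tends to zero.

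\begin{assumption}\label{as:main}
\mbox{}
\begin{itemize}
\item[\bf H1] $\phi^Y(m)\le\bphi(m)$ for all $m\ge1$.
\item[\bf H2] $\sup_t\E\ga_t<1$, and $\sup_t\E K_t^{s_0}<\infty$ for some $s_0\in(0,1]$.
\item[\bf H3] For every $R>0$, $\sup_t\P(\beta(R,Y_t)>\bar\beta)\to0$ as $\bar\beta\uparrow1$.
\end{itemize}
\end{assumption}

These are the hypotheses of \cite[Lemma A.5(3)]{LT} with the boundedness of $\ga$ removed. By $\mu$ we always mean a law on $\Y$ with $\int\ga\,d\mu<1$ and $\int K^{s_0}d\mu<\infty$. The class of stationary environments with marginal law $\mu$ which satisfy {\bf H1} is denoted by $\cls$. All of them satisfy Assumption \ref{as:main}.

For integers $k\ge1$, called \emph{levels}, let
\[
p_\ga(k)=\sup_t\P(\ga_t>e^k),\qquad p_K(k)=\sup_t\P(K_t>e^k).
\]
By {\bf H2}, $p_\ga(k)\le e^{-k}$ and $p_K(k)\le Ce^{-s_0k}$. The mixing rate enters through the function
\begin{equation}\label{eq:G}
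G(p,L)=\sup_{m\ge L}\frac1m\log\frac1{p+\bphi(m)},\qquad 0<p\le\tfrac12,\quad L=1,2,\dots
\end{equation}
Informally, this is the least cost per unit time of making an event of probability $p$ recur every $L$ steps. It is non-increasing in both variables, and
\begin{equation}\label{eq:Gprop}
c\le L\,G(p,L)\le\log(1/p),\qquad G(p,L)\le2G(p,2L).
\end{equation}
For the first inequality take $m=gL$, where $\bphi(g)\le1/4$. For the last one replace $m$ by $2m$.

\subsection{Long-term contractivity}

Call the environment \emph{long-term contractive} if for some $s\in(0,1]$
\begin{equation}\label{eq:LT}
\sup_j\E\big[(K_j\ga_{j+1}\cdots\ga_{j+n})^s\big]\le Ce^{-cn},\qquad n\ge1.
\end{equation}
The power $s$ corresponds to the Lyapunov function $V^s$. Define
\[
\delta_*=\liminf_{k\to\infty}\frac{G(p_\ga(k),1)}k,
\]
with $\delta_*=\infty$ if $p_\ga(k)=0$ for some $k$.

\begin{theorem}\label{thm:contr}
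\mbox{}
\begin{enumerate}
\item Assume {\bf H1}, {\bf H2} and $\delta_*>0$. Then the environment is long-term contractive. Moreover, for each $\delta\in(0,\delta_*/2)$ there is $C$ such that $\sup_j\E[(\ga_j\cdots\ga_{j+n-1})^\delta]\le C^n$ for all $n\ge1$.
\item For all $\mu$ and $\bphi$ there is an environment in $\cls$ such that, for every $\delta>\delta_*$,
\[
\frac1n\log\E[(\ga_0\cdots\ga_{n-1})^\delta]\longrightarrow+\infty .
\]
\end{enumerate}
In particular, every environment in $\cls$ is long-term contractive if and only if $\delta_*>0$.
\end{theorem}

\paragraph{Note.} If $\delta_*=0$, the environment of part 2 also violates the weaker summability condition {\bf A1} of \cite{LT}, for every power of $V$. The theorem locates the worst-case critical power only between $\delta_*/2$ and $\delta_*$.

\subsection{Rates of convergence}

For real $n>0$ set
\begin{align}
I_\ga(n)&=n\wedge\inf_k\Big\{\log\frac1{p_\ga(k)}+\frac nk\,G(p_\ga(k),1)\Big\},\label{eq:Iga}\\
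I_K(n)&=n\wedge\inf_k\Big\{\log\frac1{p_K(k)}+n\,G(p_K(k),k)\Big\},\label{eq:IK}
\end{align}
and $I=I_\ga\wedge I_K$. Each infimum runs over the levels at which the corresponding probability lies in $(0,1/2]$. The first term in braces is the cost of starting a run, or a train, at level $k$. The second is the cost of continuing it until the chain has been delayed by $n$ steps.

Each of the three functions is non-decreasing, and its ratio to $n$ is non-increasing. Multiplying the argument by a constant therefore changes it by at most a constant factor. By \eqref{eq:Gprop} both expressions in braces are at least $c(k+n/k)$, so
\begin{equation}\label{eq:sqrt}
c\sqrt n\le I_\ga(n),\,I_K(n)\le n,\qquad n\ge1 .
\end{equation}
Also, $I_\ga(n)\ge cn$ if $\delta_*>0$, and $I_\ga(n)=o(n)$ if $\delta_*=0$.

Fix $x_1\in\X$ and measure the loss of memory by
\[
b(n)=\sup_{j\ge0}\E\,\dtv\big(Q_{j,j+n}(X_j,\cdot),Q_{j,j+n}(x_1,\cdot)\big).
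\]
The coupling coefficient denoted by $b(n)$ in \cite{LT} is at least as large as this one.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:main}, the following hold for all $n\ge1$ and $z\ge1$.
\begin{enumerate}
\item $\sup_j\P(V(X_j)\ge e^z)\le Ce^{-cI_\ga(z)}$.
\item $b(n)\le Ce^{-cI(n)}$ and $\alpha^{X,Y}(2n)\le\alpha^Y(n)+b(n)$.
\item If $Y$ is stationary, there is a law $\pi$, independent of $x_0$, such that $\dtv(\law{X_n^{x_1}},\pi)\le b(n)$.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

\begin{definition}\label{def:odd}
An \emph{odd model} is a real-valued recursion
\[
X_{t+1}=F(Y_t,X_t)+\sigma\xi_{t+1},
\]
where $\sigma>0$ and the $\xi_t$ are i.i.d.\ standard Gaussian variables independent of $Y$, with the following properties. The map $F$ is measurable, and $F(y,\cdot)$ is odd and non-negative on $[0,\infty)$. Inequality \eqref{eq:drift} holds with $V(x)=|x|$. For some $\eta\in(0,1)$,
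\[
\ga(y)\ge\eta\quad\text{and}\quad F(y,x)\ge\max\{\ga(y)x,\ \eta K(y)\}\qquad\text{for all }y\in\Y,\ x\ge1.
\]
\end{definition}

Condition \eqref{eq:minor} then holds, because the noise is Gaussian and $|F(y,x)|\le\ga(y)|x|+K(y)$. Every pair $(\ga,K)$ with $\inf\ga>0$ belongs to an odd model: take $\sigma=1$ and $F(y,x)=\ga(y)x+(K(y)-1)\sgn x$. For an odd model in a stationary environment, put
\[
e(n)=\min\big\{\dtv(\law{X^1_n},\pi),\ \alpha^{X^0}(n)\big\}.
\]

\begin{theorem}\label{thm:lower}
Fix an odd model, a law $\mu$ and a rate $\bphi$.
\begin{enumerate}
\item There is an environment in $\cls$ with $e(n)\ge ce^{-CI_\ga(n)}$ for all $n\ge1$. If $\ga$ is unbounded under $\mu$, then also $\pi(|x|\ge e^z)\ge ce^{-CI_\ga(z)}$ for all $z\ge1$.
\item There is an environment in $\cls$ with $e(n)\ge ce^{-CI_K(n)}$ for infinitely many $n$. If $\bphi(m)=O((\log m)^{-a})$ for some $a>0$, it can be chosen so that this holds for all $n\ge1$.
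\end{enumerate}
\end{theorem}

\section{Application to autoregressions with a random coefficient}\label{sec:ar}

The recursion $X_{t+1}=\ga(Y_t)X_t+\xi_{t+1}$ with $\inf\ga>0$ is an odd model with $K=1$, so that $I=I_\ga$. Theorems \ref{thm:upper} and \ref{thm:lower} give the following at once.

\begin{corollary}
For this recursion and given $\mu,\bphi$, the following are equivalent.
\begin{enumerate}
\item $\delta_*>0$.
\item For every environment in $\cls$, the law $\pi$ has a finite moment of some positive order.
\item For every environment in $\cls$ and every $x_0$, $\law{X_n}$ converges to $\pi$ exponentially fast in total variation.
\end{enumerate}
\end{corollary}

To compute examples, put $\omega(m)=\log(1/\bphi(m))$. Uniformly in $p$ and $L$,
\begin{equation}\label{eq:Gsimple}
c\sup_{m\ge L}\frac{\log(1/p)\wedge\omega(m)}m\le G(p,L)\le\sup_{m\ge L}\frac{\log(1/p)\wedge\omega(m)}m .
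\end{equation}
Indeed, let $\bphi(g)\le1/4$. For $m\ge g$ the logarithm in \eqref{eq:G} is at least a quarter of $\log(1/p)\wedge\omega(m)$, and replacing $m$ by $m\vee g$ loses at most a factor $g$. In the notes below $\ga$ is unbounded and $T(k)=\log(1/p_\ga(k))$.

\paragraph{Notes}
\begin{enumerate}
\item If $\omega(m)=O(m)$, which includes exponential mixing, then $G(p,1)$ lies between two positive constants. Hence $\delta_*=0$, however light the tail of $\ga$, and $I_\ga(n)\asymp\inf_k\{T(k)+n/k\}$. This is of order $\sqrt n$ for a power tail, $n^{2/3}$ for a lognormal tail, and $n/\log n$ for an exponential or Gaussian tail.
\item If $T(k)\asymp k^a$ and $\omega(m)\asymp m^q$ with $a,q\ge1$, then $G(p_\ga(k),1)\asymp k^{a-a/q}$. So $\delta_*>0$ exactly when $1/a+1/q\le1$, which is the condition for Young's inequality $km\le C(k^a+m^q)$, $k,m\ge1$. Otherwise $I_\ga(n)\asymp n^{aq/(a+q)}$.
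\item If $T(k)\asymp k$, then $\delta_*>0$ if and only if $\bphi$ vanishes eventually. For necessity, use $G(p_\ga(k),1)\le\omega(m)\vee(T(k)/m)$ with $m$ fixed and large.
\item If $\ga$ has an exponential or Gaussian tail, then $\log T(k)\asymp k$. Here $\delta_*>0$ if $\omega(m)\ge cm\log m$, and $\delta_*=0$ if $\omega(m)=o(m\log m)$.
\end{enumerate}

\section{Stochastic gradient Langevin algorithm}\label{sec:sgld}

Consider in $\R^d$ the iteration
\begin{equation}\label{eq:sgld}
X_{t+1}=X_t-\lambda H(X_t,Y_t)+\sigma\xi_{t+1},
\end{equation}
with $\sigma>0$, a stationary data stream $Y$, and i.i.d.\ standard Gaussian noise independent of $Y$. As in the $\phi$-mixing case of \cite[Theorem 4.4]{LT}, suppose that
\[
\langle x,H(x,y)\rangle\ge\Delta(y)\|x\|^2-v(y),\qquad\|H(x,y)\|\le L(\|x\|+v(y)+1),
\]
where $\Delta$ is bounded, $v\ge0$, $v(Y_0)$ has a moment of positive order, and $0<\lambda<2\E\Delta(Y_0)/(3L^2)$. An example with $d=1$, $\Delta=1/2$ and $L=1$ is
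\begin{equation}\label{eq:mixture}
H(x,y)=x-y\tanh(xy).
\end{equation}
This is the gradient of the negative log-likelihood of the mixture $\frac12N(x,1)+\frac12N(-x,1)$ at the observation $y$.

\begin{corollary}\label{cor:sgld}
Let $J(n)=\sqrt{n\log n}$ if $\bphi(m)=m^{-q}$ with $q>0$, and $J(n)=n^{1/(2-q)}$ if $\bphi(m)=\exp(-m^q)$ with $0<q\le1$.
\begin{enumerate}
\item Under the conditions above and {\bf H1}, $\dtv(\law{X_n},\pi)\le Ce^{-c\sqrt n}$. For the two families of rates, $\sqrt n$ can be replaced by $J(n)$.
\end{enumerate}
Now let $H$ be given by \eqref{eq:mixture}, let $0<\lambda<1/3$ and $x_0=1$, and let $\mu$ be a Student distribution with any number of degrees of freedom.
\begin{enumerate}
\setcounter{enumi}{1}
\item For each rate in the two families, there is a stream in $\cls$ such that $\dtv(\law{X_n},\pi)\ge ce^{-CJ(n)}$ for all $n\ge1$.
\item For every sequence $a_n\to\infty$, there is a stationary $\phi$-mixing stream with marginal law $\mu$ such that $\dtv(\law{X_n},\pi)\ge e^{-a_n\sqrt n}$ for infinitely many $n$.
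\end{enumerate}
\end{corollary}

\begin{proof}
Expanding $\|x-\lambda H(x,y)\|^2$, as in \cite[Lemma 4.2]{LT}, gives \eqref{eq:drift} with $V=\|\cdot\|^2$, $\ga=1-2\lambda\Delta+3L^2\lambda^2$ and $K=C(1+v^2)$. Here $\ga\ge2/3$, since the assumptions force $\Delta\le L$. The Gaussian noise gives \eqref{eq:minor}. As $\ga$ is bounded, $I_\ga(n)\ge cn$. Since $\log(1/p_K(k))\ge ck$ for large $k$, \eqref{eq:Gsimple} shows that $G(p_K(k),k)$ is of order $(\log k)/k$ for the first family and of order $k^{q-1}$ for the second. Minimizing in \eqref{eq:IK} yields $I_K\ge cJ$, and $I_K\asymp J$ if $\log(1/p_K(k))\asymp k$. Part 1 follows from Theorem \ref{thm:upper} and \eqref{eq:sqrt}.

With \eqref{eq:mixture}, the iteration is an odd model with $F(y,x)=(1-\lambda)x+\lambda y\tanh(xy)$, $\ga=1-\lambda$ and $K(y)=1+\sigma+|y|$. Under $\mu$ we have $\log(1/p_K(k))\asymp k$, so part 2 follows from Theorem \ref{thm:lower}(2). For part 3, take $\bphi=e^{-\omega}$, where $\omega(m)/m$ is non-increasing and $\omega$ increases to infinity so slowly that $\omega(\lceil\sqrt n\rceil)=o(a_n)$. The level $k=\lceil\sqrt n\rceil$ gives $I_K(n)\le Ck+n\omega(k)/k=o(a_n\sqrt n)$, and Theorem \ref{thm:lower}(2) applies again.
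\end{proof}

\paragraph{Note.} By part 3 and Theorem \ref{thm:upper}(3), the exponent $\sqrt n$ in \cite[Lemma A.5(3)]{LT} cannot be multiplied by any factor tending to infinity, even when $\ga$ is constant. For $\phi$-mixing streams, part 1 improves the total variation bounds stated in \cite[Theorem 4.4]{LT}, which are polynomial under polynomial mixing and of order $e^{-c\sqrt n}$ under exponential mixing.

\begin{thebibliography}{99}
\bibitem{Ad} {\sc R.~Adamczak}, {\em A tail inequality for suprema of unbounded empirical processes with applications to Markov chains}, Electron. J. Probab., 13 (2008), pp.~1000--1034.
\bibitem{BS} {\sc W.~Bryc and W.~Smole\'nski}, {\em On the convergence of averages of mixing sequences}, J. Theoret. Probab., 6 (1993), pp.~473--483.
\bibitem{GR} {\sc B.~Gerencs\'er and M.~R\'asonyi}, {\em On the ergodicity of certain Markov chains in random environments}, J. Theoret. Probab. (2023); arXiv:1807.03568.
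\bibitem{Ha} {\sc Y.~Hafouta}, {\em Effective geometric ergodicity for Markov chains in random environment}, arXiv:2601.00467 (2026).
\bibitem{HM} {\sc M.~Hairer and J.~C. Mattingly}, {\em Yet another look at Harris' ergodic theorem for Markov chains}, in Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkh\"auser, 2011, pp.~109--117.
\bibitem{Ja} {\sc S.~Janson}, {\em Runs in $m$-dependent sequences}, Ann. Probab., 12 (1984), pp.~805--818.
\bibitem{Lo} {\sc A.~Lovas}, {\em Transition of $\alpha$-mixing in random iterations with applications in queuing theory}, arXiv:2410.05056 (2024).
\bibitem{LR21} {\sc A.~Lovas and M.~R\'asonyi}, {\em Markov chains in random environment with applications in queuing theory and machine learning}, Stochastic Process. Appl., 137 (2021), pp.~294--326.
\bibitem{LRT} {\sc A.~Lovas, M.~R\'asonyi, and L.~Truquet}, {\em Sharp mixing rates for Markov chains on general spaces with unbounded random environments}, arXiv:2512.15104 (2025).
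\bibitem{LT} {\sc A.~Lovas and L.~Truquet}, {\em Mixing properties of some Markov chains models in random environments}, arXiv:2509.16118 (2025).
\bibitem{MPR} {\sc F.~Merlev\`ede, M.~Peligrad, and E.~Rio}, {\em A Bernstein type inequality and moderate deviations for weakly dependent sequences}, Probab. Theory Related Fields, 151 (2011), pp.~435--474.
\bibitem{Pe} {\sc M.~Peligrad}, {\em An invariance principle for $\phi$-mixing sequences}, Ann. Probab., 13 (1985), pp.~1304--1313.
\bibitem{Sc} {\sc R.~H. Schonmann}, {\em Exponential convergence under mixing}, Probab. Theory Related Fields, 81 (1989), pp.~235--238.
\bibitem{Tr} {\sc L.~Truquet}, {\em Ergodic properties of some Markov chains models in random environments}, preprint (2021).
\end{thebibliography}

\appendix

\section{Proofs of the upper bounds}\label{ap:upper}

\subsection{A packing inequality}

Split a finite interval of times into $r$ consecutive \emph{blocks}, and let $k$ range over a countable set of \emph{types}. For each type $k$ and each interval $J$ contained in a block, let $A_{k,J}\in\sigma(Y_t,t\in J)$ be an event, possibly empty. Suppose that $\P(\bigcup_{J\subset B}A_{k,J})\le q_k$ for every block $B$. Each type has an integer gap $m_k\ge1$ and a weight $v_k\ge0$.

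A \emph{packing} is a finite, possibly empty, sequence $(k_i,J_i)$ such that all the events $A_{k_i,J_i}$ occur and $\min J_i\ge\max J_{i-1}+m_{k_i}$ for $i\ge2$. Let $M$ be the supremum of $\sum_iv_{k_i}$ over all packings.

\begin{lemma}\label{lem:pack}
Under {\bf H1}, if $\sum_ke^{v_k}(q_k+\bphi(m_k))\le1/2$, then $\E e^M\le2^r$.
\end{lemma}

\begin{proof}
The \emph{pattern} of a packing is the sequence $(k_i,B_i)$, where $B_i$ is the block containing $J_i$. Fix a pattern. Put $\tau_0=-\infty$ and
\[
\tau_i=\inf\{\max J:\ J\subset B_i,\ \min J\ge\tau_{i-1}+m_{k_i},\ A_{k_i,J}\text{ occurs}\}.
\]
These are stopping times for $(\F_{\le t})$. If a packing with this pattern exists, then $\tau_i\le\max J_i<\infty$ for all $i$, by induction. We have $\P(\tau_1<\infty)\le q_{k_1}$. On $\{\tau_{i-1}=t\}\in\F_{\le t}$, the event $\{\tau_i<\infty\}$ coincides with an event of $\F_{\ge t+m_{k_i}}$ whose probability is at most $q_{k_i}$. Applying {\bf H1} and summing over $t$,
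\[
\P(\tau_i<\infty)\le\big(q_{k_i}+\bphi(m_{k_i})\big)\,\P(\tau_{i-1}<\infty).
\]
So the pattern is realized with probability at most $\prod_i(q_{k_i}+\bphi(m_{k_i}))$. Bound $e^M$ by the sum of $\prod_ie^{v_{k_i}}$ over the realized patterns. A pattern consists of one finite word of types for each block. Hence $\E e^M\le(\sum_{i\ge0}2^{-i})^r$.
\end{proof}

\begin{lemma}\label{lem:mod}
Assume {\bf H1}. For each $\eps\in(0,1)$ there are $\eps',c>0$, depending only on $\eps$ and $\bphi$, with the following property. Let $\ell\ge1$, and let $Z_t\in[0,\ell]$ be $\sigma(Y_t)$-measurable with $\E Z_t\le\eps'$. Then for every interval $S$ of at most $N$ times,
\[
\P\Big(\sum_{t\in S}Z_t>\eps N\Big)\le3e^{-cN/\ell}.
\]
\end{lemma}

\begin{proof}
Choose $g$ with $\bphi(g)\le1/12$, and set $c=\eps/(3g+5)$ and $\eps'=c/24$. We may assume $u:=cN/\ell\ge1$. Split $S$ into $r\le2u$ blocks of length at most $\lceil\ell/c\rceil\le2\ell/c$. Use a single type, with $A_J=\{\sum_{t\in J}Z_t\ge\ell\}$, gap $g$ and weight $1$. By Markov's inequality we can take $q=1/12$. Since $e/6<1/2$, Lemma \ref{lem:pack} gives $\P(M>3u)\le2^{2u}e^{-3u}\le e^{-u}$.

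Scan $S$ from left to right, adding up the $Z_t$ and resetting the sum at the start of each block. Whenever the sum reaches $\ell$, record the interval over which it was accumulated, skip the next $g-1$ times, and restart. The recorded intervals form a packing. Each of them contributes at most $(g+1)\ell$ together with its skipped times, and less than $\ell$ is left over in each block. On $\{M\le3u\}$ the total is thus at most $(g+1)\ell M+\ell r\le(3g+5)\ell u=\eps N$.
\end{proof}

\subsection{Large values of the drift coefficients}

\begin{lemma}\label{lem:large}
Assume {\bf H1} and {\bf H2}, and let $\eps\in(0,1)$ and $D\ge1$. There are $k_0,c,C>0$ such that for all real $N\ge1$ and every interval $S$ of at most $N$ times,
\begin{align}
\P\Big(\sum_{t\in S:\ \log\ga_t>k_0}\log\ga_t>\eps N\Big)&\le Ce^{-cI_\ga(N)},\label{eq:largega}\\
\P\Big(\#\Big(\Z\cap\bigcup_{t\in S:\ \log K_t>k_0}(t,\,t+D\log K_t]\Big)>\eps N\Big)&\le Ce^{-cI_K(N)}.\label{eq:largeK}
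\end{align}
\end{lemma}

\begin{proof}
We prove both bounds at once. Let $(W_t,p,u,a_k,L_k)$ stand for $(\log\ga_t,p_\ga,I_\ga(N),k,1)$ in the first case and for $(\log K_t,p_K,I_K(N),1,k)$ in the second. In both cases
\begin{equation}\label{eq:u}
u\le\log\frac1{p(k)}+\frac N{a_k}G(p(k),L_k)\qquad\text{whenever }0<p(k)\le\tfrac12 .
\end{equation}
Let $\eps'$ be given by Lemma \ref{lem:mod} for $\eps/(2D)$. Since $p$ decays exponentially, we can fix $k_0\ge2$ such that $\sup_t\E[W_t\ind_{\{W_t>k_0\}}]\le\eps'$ and $p(k)\le k^{-2}$ for $k\ge k_0$. Put
\[
h=\frac u{2N}\le\frac12,\qquad A=\max\{k_0,\,64D/\eps\},\qquad\ell=\lceil A/h\rceil .
\]
Apply Lemma \ref{lem:mod} to $Z_t=W_t\ind_{\{k_0<W_t\le\ell\}}$. Outside an event of probability $3e^{-cu}$, the times with $k_0<W_t\le\ell$ contribute at most $\eps N/2$ to the quantity to be bounded. It remains to treat the times with $W_t>\ell$.

\emph{Choice of the gaps.} Among the levels $\ell,2\ell,4\ell,\dots$, call $k$ \emph{frequent} if $p(k)>e^{-u/2}$. The frequent levels form a finite initial segment. Outside an event of probability $Ne^{-u/2}$, which is at most $Ce^{-u/4}$ by \eqref{eq:sqrt}, no $W_t$ with $t\in S$ exceeds the first level that is not frequent. Each $t\in S$ with $W_t>\ell$ then has a frequent level $k(t)$ such that $k(t)<W_t\le2k(t)$.

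For frequent $k$, \eqref{eq:u} gives $G(p(k),L_k)>ha_k$. So there is $m\ge L_k$ with $p(k)+\bphi(m)\le e^{-ha_km}$. Let $m_k$ be the least $m\ge L_k$ such that $\bphi(m)\le e^{-ha_km}$. Then $m_k$ is non-decreasing in $k$, and
\begin{equation}\label{eq:mk}
p(k)\le e^{-ha_km_k},\qquad\bphi(m_k)\le e^{-ha_km_k},\qquad a_km_k\ge k .
\end{equation}
Split $S$ into at most $1+N/\ell$ blocks of length at most $\ell$. Take the frequent levels as types, with $A_{k,\{t\}}=\{W_t>k\}$, with $A_{k,J}=\emptyset$ for longer $J$, and with weights $v_k=ha_km_k/4$. We can take $q_k=\ell p(k)\le kp(k)\le\sqrt{p(k)}$. By \eqref{eq:mk},
\[
\sum_ke^{v_k}(q_k+\bphi(m_k))\le2\sum_ke^{-hk/4}\le2\sum_{i\ge0}e^{-2^iA/4}\le\frac12 .
\]
Lemma \ref{lem:pack} therefore gives $\E e^M\le2e^{hN/A}$.

\emph{Selection.} Go through the times $t\in S$ with $W_t>\ell$ in order of decreasing level. Keep $t$ if $|t-s|\ge m_{k(s)}$ for every time $s$ kept before. Because $m_k$ is non-decreasing, the kept times form a packing when listed chronologically. For every $t$ under consideration there is a kept time $s$ with $k(s)\ge k(t)$ and $|t-s|<m_{k(s)}$. Assign $t$ to such an $s$, and write $k=k(s)$.

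In the first case, the times assigned to $s$ contribute at most $2m_k\cdot2k$. In the second case, their intervals lie in $(s-m_k,\,s+m_k+2Dk)$. In both cases the contribution is at most $4Da_km_k$. The times with $W_t>\ell$ thus contribute at most $16DM/h$ in total. Finally,
\[
\P\Big(\frac{16DM}h>\frac{\eps N}2\Big)\le2\exp\Big(\frac{hN}A-\frac{\eps hN}{32D}\Big)\le2\exp\Big(-\frac{\eps u}{128D}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:prod}
Assume {\bf H1} and {\bf H2}, and fix $\nu\in(0,1/2)$ with $\sup_t\E\ga_t<e^{-4\nu}$. For all integers $j,n\ge0$ and real $z\ge0$ with $n+z\ge1$,
\[
\P\big(\ga_j\cdots\ga_{j+n-1}>e^{z-2\nu n}\big)\le Ce^{-cI_\ga(n+z)}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:largega} with $\eps=\nu$ and $N=n+z$. Outside an event of the stated probability, the factors larger than $e^{k_0}$ have product at most $e^{\nu n+z/2}$. Put $\tilde\ga_t=\ga_t\wedge e^{k_0}$. By {\bf H1}, if $g$ is large enough,
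\[
\E[\tilde\ga_t\mid\F_{\le t-g}]\le\E\ga_t+e^{k_0}\bphi(g)\le e^{-4\nu}.
\]
H\"older's inequality over the residue classes modulo $g$, as in \cite[Lemma B.5]{LT}, gives $\E(\tilde\ga_j\cdots\tilde\ga_{j+n-1})^{1/g}\le e^{-4\nu n/g}$. So $\tilde\ga_j\cdots\tilde\ga_{j+n-1}$ exceeds $e^{z/2-3\nu n}$ with probability at most $e^{-(z/2+\nu n)/g}$. Since $I_\ga(N)\le N$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:contr}, part 1}

Let $\Gamma=\ga_j\cdots\ga_{j+n-1}$ and $0<2\delta<h<\delta_*$. We first show that $\E\Gamma^\delta\le C^n$. This is clear if $p_\ga$ vanishes somewhere. Otherwise choose $k_0$ such that $G(p_\ga(k),1)>hk$ for all $k\ge k_0$, and let $m_k$ be the least $m\ge1$ with $\bphi(m)\le e^{-hkm}$. As before, $m_k$ is non-decreasing and $p_\ga(k)\le e^{-hkm_k}$.

Use Lemma \ref{lem:pack} with $n$ blocks of length one, all integers $k\ge k_0$ as types, $A_{k,\{t\}}=\{\log\ga_t>k\}$ and $v_k=2\delta(k+1)m_k$. Its hypothesis holds after increasing $k_0$, because
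\[
\sum_{k\ge k_0}e^{v_k}\big(p_\ga(k)+\bphi(m_k)\big)\le2\sum_{k\ge k_0}e^{-m_k(hk-2\delta(k+1))}.
\]
Run the selection from the proof of Lemma \ref{lem:large}, with levels defined by $k(t)<\log\ga_t\le k(t)+1$. It shows that $\delta\sum_{t:\,\log\ga_t>k_0}\log\ga_t\le M$. Hence $\E\Gamma^\delta\le(2e^{\delta k_0})^n$.

Since $\delta_*>0$, we have $I_\ga(n)\ge cn$. For $0<s<\delta$, Lemma \ref{lem:prod} and H\"older's inequality give
\[
\E\Gamma^s\le e^{-2\nu sn}+(\E\Gamma^\delta)^{s/\delta}\,(Ce^{-cn})^{1-s/\delta}.
\]
For small $s\le s_0$ this decays exponentially, uniformly in $j$. The Cauchy--Schwarz inequality yields \eqref{eq:LT} with the power $s/2$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Replace $\ga$ by $\ga\vee e^{-B}$, with $B\ge1$ so large that {\bf H2} still holds. This does not change $I_\ga$. Fix $\nu$ as in Lemma \ref{lem:prod}.

\paragraph{Tails.} Iterating \eqref{eq:drift},
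\[
\E[V(X_j)\mid Y]\le V(x_0)\ga_0\cdots\ga_{j-1}+\sum_{n=0}^{j-1}K_{j-n-1}\ga_{j-n}\cdots\ga_{j-1}.
\]
The right side is at most $Ce^{2z}$ if $\ga_{j-n}\cdots\ga_{j-1}\le e^{z-2\nu n}$ for all $n\le j$ and $K_{j-n-1}\le e^{z+\nu n}$ for all $n<j$. By Lemma \ref{lem:prod}, {\bf H2} and \eqref{eq:sqrt}, this fails with probability at most
\[
C\sum_{n\ge0}e^{-cI_\ga(n+z)}\le Ce^{-cI_\ga(z)/2}\sum_{n\ge0}e^{-c'\sqrt n}.
\]
Markov's inequality, applied conditionally on $Y$, gives $\P(V(X_j)\ge e^{3z})\le Ce^{-z}+Ce^{-cI_\ga(z)}$. This proves part 1.

\paragraph{Favourable times.} We use \cite[Theorem 1.3]{HM} in the following form. Suppose that a Markov kernel $P$ satisfies $PV\le e^{-\nu}V+K^*$. Suppose also that $P(x,\cdot)\ge(1-\bar\beta)\kappa$ on $\{V\le R\}$, where $\kappa$ is a probability measure, $\bar\beta<1$ and $R>2K^*/(1-e^{-\nu})$. Then $P$ contracts the distance $\int(1+\chi V)\,d|\mu_1-\mu_2|$ between probability measures by a factor $\rho<1$. The constants $\chi>0$ and $\rho$ depend only on $\nu,K^*,R,\bar\beta$.

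All estimates below are uniform in the position of the time window, so we write them for $[0,n]$. Put $\Sigma_t=\sum_{0\le s<t}(\log\ga_s+\nu)$, and call $t\in[1,n]$ a \emph{record} if $\Sigma_t\le\min_{0\le s<t}\Sigma_s$. At a record,
\[
\ga_s\cdots\ga_{t-1}\le e^{-\nu(t-s)},\qquad0\le s\le t.
\]
By Lemma \ref{lem:prod}, $\Sigma_n\le-\nu n$ outside an event of probability $Ce^{-cI_\ga(n)}$. The running minimum of $\Sigma$ decreases only at records, and by at most $B$ each time. So there are then at least $4\eps n$ records, where $\eps=\nu/(4B)$. This counting argument is Pliss's lemma.

Apply \eqref{eq:largeK} with this $\eps$, with $D=2/\nu$ and $S=[0,n-1]$, and discard the records which lie in the union appearing there. Outside an event of probability $Ce^{-cI_K(n)}$, at most $\eps n$ are discarded. A remaining record $t$ satisfies $K_s\le e^{k_0+\nu(t-s)/2}$ for $0\le s<t$. Iterating \eqref{eq:drift} gives
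\begin{equation}\label{eq:good}
Q_{s,t}V\le e^{-\nu}V+K^*\quad(0\le s<t),\qquad K^*:=\sum_{i\ge1}e^{k_0+\nu i/2-\nu(i-1)} .
\end{equation}
Set $R=4K^*/(1-e^{-\nu})$. By {\bf H3} and Lemma \ref{lem:mod} with $\ell=1$, there is $\bar\beta<1$ such that, outside an event of probability $3e^{-cn}$, at most $\eps n$ times $t\in[1,n]$ have $\beta(R,Y_t)>\bar\beta$. Discard these as well.

We are left with times $t_1<\dots<t_r$, where $r\ge2\eps n$. Each kernel $Q_{t_i,t_{i+1}}$ satisfies \eqref{eq:good} and inherits a minorization on $\{V\le R\}$ from its first step. Apply the contraction $r-1$ times, and use \eqref{eq:good} for $Q_{0,t_1}$. Outside an event of probability $Ce^{-cI(n)}$, we obtain
\[
\dtv\big(Q_{0,n}(x,\cdot),Q_{0,n}(x',\cdot)\big)\le Ce^{-2c_1n}\big(1+V(x)+V(x')\big)\qquad\text{for all }x,x'\in\X,
\]
with a constant $c_1>0$. Using this on the window $[j,j+n]$,
\[
b(n)\le Ce^{-cI(n)}+\sup_j\P(V(X_j)\ge e^{c_1n})+Ce^{-c_1n}.
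\]
By part 1, the right side is at most $Ce^{-cI(n)}$.

\paragraph{Mixing and convergence.} We argue as in \cite[Lemma 2.3]{LT}. Let $A$ depend on $(X_t,Y_t)_{t\le j}$ and $A'$ on $(X_t,Y_t)_{t\ge j+2n}$. By the conditional Markov property,
\[
\P(A'\mid Y,X_0,\dots,X_{j+n})=(Q_{j+n,j+2n}f)(X_{j+n}),
\]
where the random function $f:\X\to[0,1]$ depends only on $(Y_t)_{t\ge j+2n}$. Replacing $X_{j+n}$ by $x_1$ changes this variable by at most $b(n)$ in $L^1$, and makes it $\F_{\ge j+n}$-measurable. Moreover, $\P(A\mid Y)$ is $\F_{\le j}$-measurable. Both variables take values in $[0,1]$, so their covariance is at most $\alpha^Y(n)$ in absolute value. Hence $|\P(A\cap A')-\P(A)\P(A')|\le\alpha^Y(n)+b(n)$.

If $Y$ is stationary, then $\law{X_n^{x_1}}=\E\,Q_{j,j+n}(x_1,\cdot)$ for every $j$. Therefore $\dtv(\law{X^{x_0}_{j+n}},\law{X^{x_1}_n})\le b(n)$. Taking $x_1=x_0$ shows that the laws form a Cauchy sequence, with some limit $\pi$. Letting $j\to\infty$ for general $x_1$ proves part 3. \qed

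\section{Proofs of the lower bounds}\label{ap:lower}

\subsection{Construction of the environments}

We build two environments by one scheme, using a set $\LL$ of levels.
\begin{itemize}
\item For the \emph{run environment}, $E_k=\{\ga>e^k\}$ and $L_k=1$.
\item For the \emph{train environment}, $E_k=\{K>e^k\}$ and $L_k=k$.
\end{itemize}
In both cases $p_k:=\mu(E_k)\in(0,1/2]$ for $k\in\LL$. Put $\Theta_k=\exp(-L_kG(p_k,L_k))$. By \eqref{eq:Gprop}, $p_k\le\Theta_k\le e^{-c}$. By \eqref{eq:G}, $\Theta_k^i\le p_k+\bphi(iL_k)$ for all $i\ge1$. Let $w_k$ be the least $w\ge1$ with $\Theta_k^w\le2p_k$. Then
\begin{equation}\label{eq:Theta}
p_k^2\le\Theta_k^{w_k}\le2p_k,\qquad\Theta_k^i\le2\bphi(iL_k)\quad(1\le i<w_k).
\end{equation}
We will choose numbers $\theta_k\in(0,1/2]$ such that
\begin{equation}\label{eq:budget}
\sum_{k\in\LL}\theta_k^{w_k}/p_k\le1 .
\end{equation}

Let $(U_t)_{t\in\Z}$ be i.i.d.\ uniform variables on $[0,1]$. A time $t$ is \emph{$k$-marked} if $U_t\le\theta_k/L_k$. It is \emph{$k$-active} if it is $k$-marked and each of the intervals
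\[
[\,t-iL_k,\ t-(i-1)L_k-1\,],\qquad1\le i<w_k,
\]
contains a $k$-marked time. This has probability at most $\theta_k^{w_k}$, so almost surely $t$ is active at finitely many levels. Let $\Lambda_t$ be the largest of them, with $\Lambda_t=0$ if there is none.

Draw $Y_t$ from $\Lambda_t$ and the $t$-th term of a second, independent i.i.d.\ sequence, as follows. If $\Lambda_t=k\in\LL$, use the law $\mu(\cdot\mid E_k)$. If $\Lambda_t=0$, use the normalization of
\[
\mu-\sum_{k\in\LL}\P(\Lambda_0=k)\,\mu(\cdot\mid E_k),
\]
which is a non-negative measure by \eqref{eq:budget}. Then $Y$ is stationary with marginal law $\mu$. Since the sets $E_k$ decrease, $Y_t\in E_k$ whenever $t$ is $k$-active.

To bound the mixing coefficients, let $D_m$ be the event that for some $k\in\LL$ and some $t$ with $m\le t\le(w_k-1)L_k$, the time $t$ is $k$-marked and the intervals above with $i\le\lfloor(t-1)/L_k\rfloor$ all contain $k$-marked times. This event depends only on $U_1,U_2,\dots$ Outside $D_m$, a time $t\ge m$ can be $k$-active only if $t>(w_k-1)L_k$, and then its activity is decided by $U_1,U_2,\dots$ So for $B\in\F_{\ge m}$, both $B\setminus D_m$ and $D_m$ are independent of $\F_{\le0}$. For $A\in\F_{\le0}$ it follows that
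\[
\P(B\mid A)-\P(B)=\P(B\cap D_m\mid A)-\P(B\cap D_m),
\]
and both terms on the right lie in $[0,\P(D_m)]$. Hence
\[
\phi^Y(m)\le\P(D_m).
\]

\paragraph{The run environment.} Let $\LL$ consist of all levels with $p_k>0$, and put
\[
\theta_k=\tfrac18\Theta_k^{1+1/\sqrt k}.
\]
Since $p_k\le e^{-k}$, \eqref{eq:Theta} gives $\theta_k^{w_k}\le\frac12p_ke^{-\sqrt k}$, which implies \eqref{eq:budget}. On $D_m$, all of $U_1,\dots,U_m$ are at most $\sup\{\theta_k:w_k>m\}$. By \eqref{eq:Theta},
\[
\P(D_m)\le\sup_{k:\,w_k>m}\theta_k^m\le\bphi(m),
\]
where an empty supremum is zero. So this environment belongs to $\cls$.

\paragraph{The train environment.} Suppose that $\LL$ and $A\ge1$ satisfy
\begin{equation}\label{eq:sparse}
\sum_{k\in\LL}\Theta_k^A\le\tfrac14 ,
\end{equation}
and put $\theta_k=\Theta_k^{1+A}$. Then \eqref{eq:budget} follows from \eqref{eq:Theta}. A given pair $(k,t)$ contributes at most $k^{-1}\theta_k^{\lceil t/k\rceil}$ to $\P(D_m)$. Summing over $t$ and using \eqref{eq:Theta},
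\[
\P(D_m)\le\sum_{k\in\LL:\ \lceil m/k\rceil<w_k}2\theta_k^{\lceil m/k\rceil}\le4\bphi(m)\sum_{k\in\LL}\Theta_k^A\le\bphi(m).
\]
So this environment also belongs to $\cls$.

\subsection{Proof of Theorem \ref{thm:contr}, part 2}

We may assume $\delta_*<\infty$, so that $p_k>0$ for all $k$. In the run environment, the times $0,\dots,r-1$ are $k$-active as soon as the times $1-w_k,\dots,r-1$ are $k$-marked. Thus
\begin{equation}\label{eq:run}
\P(\ga_0,\dots,\ga_{r-1}>e^k)\ge\theta_k^{w_k+r-1}.
\end{equation}
For every $k$, it follows that
\[
\liminf_{n\to\infty}\frac1n\log\E[(\ga_0\cdots\ga_{n-1})^\delta]\ge\delta k-(1+k^{-1/2})G(p_k,1)-\log8 .
\]
If $\delta>\delta_*$, the right side is unbounded above in $k$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Reduction to a killed chain.} Let $g_\sigma$ be the density of $\sigma\xi_1$, and write $F=F(y,x)$. On $(0,\infty)$ define the kernel
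\[
\hat Q(y,x,dx')=\big(g_\sigma(x'-F)-g_\sigma(x'+F)\big)\,dx' .
\]
It is non-negative because $F\ge0$, and it is dominated by $Q$. If $f$ is odd and bounded, then $Q(y)f$ is odd and equals $\hat Q(y)f$ on $(0,\infty)$. Therefore
\[
\E[\sgn X_n^x]=\E\big[\hat Q(Y_0)\cdots\hat Q(Y_{n-1})1\,(x)\big]\ge0,\qquad x>0 .
\]
Let $u(n)$ be the infimum of this quantity over $x\ge1$.

The laws of $X^0_n$ are symmetric, hence so is $\pi$, and $\dtv(\law{X_n^1},\pi)\ge u(n)/2$. Next, $X^0_1=\sigma\xi_1$ is symmetric and independent of the stationary process $Y$. So
\[
4\alpha^{X^0}(n)\ge\E[\sgn X^0_1\,\sgn X^0_{n+1}]\ge\P(|\sigma\xi_1|\ge1)\,u(n).
\]
Thus $e(n)\ge cu(n)$, and it suffices to bound $u(n)$ from below.

For $a>0$ we have $\hat Q(y,x,[a,\infty))=\P(|\sigma\xi_1-a|\le F)$. For $x\ge1$ we have $F\ge\eta$, and hence
\begin{equation}\label{eq:steps}
\hat Q(y,x,[1,\infty))\ge c_0>0,\qquad\hat Q(y,x,[F/2,\infty))\ge1-e^{-F^2/(8\sigma^2)} .
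\end{equation}
The first bound gives $u(n)\ge c_0^n$ in every environment. This accounts for the term $n$ in \eqref{eq:Iga} and \eqref{eq:IK}, and for any fixed finite set of levels. Call a step \emph{regular} if $X_{t+1}\ge F(Y_t,X_t)/2$. With $B=\log(2/\eta)$, a regular step from a point $x\ge1$ ends at or above $e^{-B}x$.

\paragraph{Part 1.} Use the run environment. Fix a level $k\ge2$ in $\LL$, and let $r=\lceil2Bn/k\rceil$. We have $\theta_k\ge\Theta_k^C$. By \eqref{eq:run} and \eqref{eq:Theta}, the event $\{\ga_0,\dots,\ga_{r-1}>e^k\}$ has probability at least
\begin{equation}\label{eq:runcost}
\exp\Big(-C\Big\{\log\frac1{p_k}+\frac nkG(p_k,1)\Big\}\Big).
\end{equation}
On this event, a path which starts at $x\ge1$ and makes only regular steps satisfies $X_t\ge e^{kt/2}$ for $t\le r$, and $X_t\ge e^{B(n-t)}$ for $r\le t\le n$. So $F(Y_t,X_t)\ge\eta\,2^{t\wedge(n-t)}$ for all $t\le n$. By \eqref{eq:steps}, such paths of length $n$ have total $\hat Q$-mass at least
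\[
\prod_{i\ge0}\big(1-e^{-\eta^24^i/(8\sigma^2)}\big)^2>0 .
\]
Optimizing over $k$ gives $u(n)\ge ce^{-CI_\ga(n)}$.

For the tail of $\pi$, take $r=\lceil2z/k\rceil$ instead. For $j\ge1$ we have $\P(|X_j|\ge1\mid Y)\ge\P(\sigma\xi_1\ge1)$. By symmetry and the same estimate for regular steps, $\P(|X_{j+r}|\ge e^z\mid Y)\ge c$ on the event $\{\ga_j,\dots,\ga_{j+r-1}>e^k\}$. Letting $j\to\infty$, we find that $\pi(|x|\ge e^z)$ is at least a constant times \eqref{eq:runcost} with $z$ in place of $n$. If $\ga$ is unbounded, the level $k=2$ is available and gives the bound $ce^{-Cz}$. This covers the level $k=1$ and the term $z$ in $I_\ga(z)$, and completes the proof of part 1.

\paragraph{Part 2.} If $\inf_nI_K(n)/n>0$, an i.i.d.\ environment will do. So assume that $I_K(n)/n\to0$, and write
\[
\Phi(k,n)=\log(1/p_k)+nG(p_k,k).
\]
For large $n$ choose a level $k'(n)$ with $\Phi(k'(n),n)\le2I_K(n)$. Necessarily $k'(n)\to\infty$, and so $p_k>0$ for all $k$. Let $k(n)$ be the largest power of two not exceeding $k'(n)$. By the monotonicity of $G$ and \eqref{eq:Gprop}, $\Phi(k(n),n)\le4I_K(n)$ for large $n$.

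We have $\Theta_k\le p_k+\bphi(k)\to0$. Hence \eqref{eq:sparse} holds with $A=1$ when $\LL$ is a sufficiently sparse infinite set of values of $k(n)$. If $\bphi(m)=O((\log m)^{-a})$, it holds with $A=1+2/a$ when $\LL$ consists of all sufficiently large powers of two. In either case we may take $\min\LL$ as large as we like. It remains to prove that, in the resulting train environment,
\begin{equation}\label{eq:goal}
u(n)\ge e^{-C\Phi(k,n)}\qquad\text{for all }k\in\LL,\ n\ge1.
\end{equation}

Let $\ell=\lfloor k/(8B)\rfloor\ge1$. Consider the event that every interval $[i\ell,(i+1)\ell)$, $i\in\Z$, which meets $[-w_kk,n]$ contains a $k$-marked time. There are at most $C(w_k+n/k)$ such intervals. They contain marked times independently, each with probability at least $\theta_k\ell/(2k)\ge\Theta_k^C$. By \eqref{eq:Theta}, the event has probability at least $e^{-C\Phi(k,n)}$.

Since $k\ge2\ell$, on this event every $k$-marked time in $[0,n]$ is $k$-active, and so has $K_t>e^k$. The first non-negative marked time $t_0$ is less than $\ell$. Every $t\in[t_0,n]$ comes fewer than $2\ell$ steps after a marked time in $[0,t]$.

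Consider the paths which stay in $[1,\infty)$ up to time $t_0\wedge n$ and make regular steps afterwards. By \eqref{eq:steps}, the first phase has $\hat Q$-mass at least $c_0^\ell$. In the second phase, $F(Y_t,X_t)\ge\eta e^k$ at a marked time, and each regular step multiplies $F(Y_t,X_t)$ by at least $e^{-B}$. Both statements hold as long as the path stays in $[1,\infty)$. By induction,
\[
F(Y_t,X_t)\ge\eta e^{k-2B\ell}\ge\eta e^{3k/4}\ge2,\qquad t_0\le t\le n,
\]
and the path does stay there. As $k$ is large, \eqref{eq:steps} shows that each step of the second phase has mass at least $e^{-1/k}$. These paths therefore have total mass at least $c_0^\ell e^{-n/k}$. Finally, $k\le C\log(1/p_k)$ by {\bf H2}, and $1/k\le CG(p_k,k)$ by \eqref{eq:Gprop}. This proves \eqref{eq:goal}. \qed

\end{document}
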